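# When Do Longer Lists Help? The Limits of VC Bounds for Fair Learning to Rank, Process by Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Konstantinov and Lampert bound the fairness generalization gap of a ranker trained on $N$ queries with $m$ dependent items each. Their bound does not improve with $m$, and they ask what assumption on the data would change this. We answer the question for demographic parity and equality of opportunity, for rankers that decide item by item from a finite set of feature values of any size. To each data generating process we attach a spectral quantity $\Lambda_v$. The largest expected two-sided gap over classes of VC dimension $v$ has order $\sqrt{\Lambda_v/N}$, up to an additive $O\big(\frac{v}{NP}\log\log(16+N/v)\big)$, where $P$ is the mass of the smaller of the two groups compared. The lower bound holds for every individual process and is attained by linear classifiers on suitable features. An example with balanced groups shows that the additive term in the upper bound, including its double logarithm, cannot be reduced in general.

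## 1 Introduction

Search engines and recommender systems decide which papers, products and people are seen, so it matters whether they treat protected groups equally. Their fairness is measured on relevance judgments, which are expensive to collect. Whoever builds a dataset must choose between judging more queries and judging more items per query.

The value of the second option is hard to assess, because items that answer the same query are dependent. They share a topic, and they are often chosen to be distinct or diverse. A list of $m$ items may be worth $m$ independent observations, or only one.

Konstantinov and Lampert [1] translate group fairness from classification to learning to rank (LTR) and allow arbitrary dependence within a list. For a class of VC dimension $v$ and smallest group mass $P$, they bound the generalization gap of fairness by a term of order $\sqrt{v\log(Nm/v)/(NP^2)}$. They observe that a list could repeat a single item, so that no gain from $m$ is possible in the worst case. They leave open which assumptions on the data permit a bound that decreases with $m$.

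In this paper we determine how far their bound can be improved *for each process separately*. We consider the expected gap of per-item selection functions on a finite feature space, under demographic parity and equality of opportunity. We define an *effective dimension* $\Lambda_v$ from the covariance of a single list, and prove that the best bound valid for all classes of VC dimension $v$ has a leading term of order $\sqrt{\Lambda_v/N}$. An assumption on the data therefore improves the leading term exactly to the extent that it makes $\Lambda_v$ small.

The lower bound has a consequence of independent interest. Whatever the dependence within lists, once $N$ is large, some class of linear classifiers in $v$ dimensions overfits as much as any class of VC dimension $v$, up to a universal constant.

We also identify the term that the covariance does not control. For balanced groups it is at most of order $(v/N)\log\log(16+N/v)$, and we construct a process for which it is that large.

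Finally, we evaluate $\Lambda_v$. If the ranker can identify the query and the group, and no query is frequent, then no way of choosing items makes the leading term vanish as $m$ grows. If queries act only through $k$ topics and items are pairwise independent given the query, the leading term is $O\big(\sqrt{(k+v/m)/(NP)}\big)$.

## 2 Related work

**Generalization of fairness.** For independent examples, guarantees on fairness at prediction time appear in [2, 3], and recently in PAC-Bayesian form in [4]. The closest work to ours is [1], whose data model and fairness measures we adopt.

**Learning from dependent data.** Bounds based on coloring a dependency graph [5, 6, 7] record which examples may be dependent, but not how strongly. In LTR they count each list once. Chen et al. [8] obtain separate query-level and item-level terms for ranking losses, assuming that items are independent given the query. Tewari and Chaudhuri [9] remove a growing dependence on $m$ from bounds for Lipschitz surrogate losses. Uniform convergence is also known under Dobrushin's condition [10, 11]. These works treat families of processes that satisfy a sufficient condition. For one fixed class, symmetrization expresses the gap through a Rademacher average, but does not say how large this average can be for a given process and VC dimension.

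**Design effects.** Survey statistics measures the cost of clustered sampling by a variance ratio [12]. Rao and Scott [13] use the eigenvalues of a covariance matrix relative to the multinomial one to correct chi-squared tests. Our $\Lambda_v$ is a partial sum of eigenvalues of this kind, minimized over the reference distribution.

**Proof techniques.** For $v=1$, our duality argument is a form of the little Grothendieck inequality [14]. For general $v$, the rounded problem is a robust version of principal component analysis, for which constant-factor rounding is known [15]. Our lower bound correlates a predictor with its training sample, in the spirit of tracing attacks [16]. Lemma 4 follows, up to constants, from generic chaining [17], and we prove it directly by the soft-maximum method of [18]. Lemma 1 uses Hoeffding's averaging argument [19], and Lemma 6 uses the long ghost sample of [20].

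Overall, what distinguishes our result is that the upper and lower bounds concern the same, arbitrary, process. We know of no earlier characterization of this kind for VC bounds with clustered data.

## 3 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $c,C$ are positive universal constants whose values may change.

**Data generation.** Let $\mathbb P$ be a distribution on triples $(q,d,r)$ consisting of a query, an item and a binary relevance. Each item has a protected attribute $A(d)\in\{0,1\}$. As in [1], a dataset $S$ consists of $N$ independent lists, each drawn in three steps:

1. A query is drawn from $\mathbb P(q)$.
2. Its $m$ items are drawn from any joint law whose marginals all equal $\mathbb P(d\mid q)$.
3. Their labels are drawn independently from $\mathbb P(r\mid q,d)$.

We call the law of one list a *process*.

**Selection functions.** The ranker sees a pair $(q,d)$ through features $\phi(q,d)\in\mathcal X$. We assume that $\mathcal X$ is finite, but no constant depends on its size. Taking $\phi(q,d)=(q,d)$ gives the setting of [1] with finitely many queries and items. A *selection function* is a map $f:\mathcal X\to\{0,1\}$, which we also view as a subset of $\mathcal X$. For $\mu,g\in\mathbb R^{\mathcal X}$ we write $\mu(g)=\sum_x\mu(x)g(x)$.

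**Fairness measures.** Both measures compare two *cells*, indexed by $a\in\{0,1\}$. For demographic parity, cell $a$ is the event $A(d)=a$. For equality of opportunity, it is the event $A(d)=a,\ r=1$. Let $p_a$ be the probability of cell $a$, assume $P=\min(p_0,p_1)>0$, and let $\gamma_a$ be the law of $\phi(q,d)$ given cell $a$. Their empirical versions, computed from all $Nm$ items, are $\hat p_a$ and $\hat\gamma_a$. If a cell is empty we set $\hat\gamma_a=\gamma_a$. Any other convention changes the expectations below by $O(1/(NP))$.

**Definition 1 (Violation and gap).** Let $\Delta=\gamma_0-\gamma_1$ and $\hat\Delta=\hat\gamma_0-\hat\gamma_1$. The true and empirical violations of $f$ are $\Gamma(f)=|\Delta(f)|$ and $\Gamma(f,S)=|\hat\Delta(f)|$. The gap of a class $\mathcal F$ is
$$\operatorname{Gap}_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\big|\Gamma(f)-\Gamma(f,S)\big|.$$

## 4 The best VC bound for a given process

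### 4.1 Effective dimension

We first record how one list moves the empirical disparity.

**Definition 2 (Influence).** An item with features $x$ in cell $a$ has influence
$$\zeta=(-1)^a\,\frac{e_x-\gamma_a}{p_a}\in\mathbb R^{\mathcal X},$$
where $e_x$ is the unit vector at $x$. An item in neither cell has influence $0$. The influence $\xi$ of a list is the average influence of its items.

Thus $\mathbb E\xi=0$ and $\|\xi\|_1\le 2/P$. The coordinates of $\xi$ sum to zero.

**Definition 3 (Effective dimension).** For a positive semidefinite matrix $K$ indexed by $\mathcal X$ and a strictly positive probability vector $\nu$, let $\lambda_1^\nu\ge\lambda_2^\nu\ge\cdots$ be the eigenvalues of $\big(K_{xy}/\sqrt{\nu(x)\nu(y)}\big)_{x,y}$, followed by zeros. Set
$$\Lambda_v(K)=\inf_\nu\,\big(\lambda_1^\nu+\dots+\lambda_v^\nu\big).$$
The effective dimension of the process is $\Lambda_v=\Lambda_v(\operatorname{Cov}\xi)$.

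This is a convex minimization problem. It involves only the joint law of pairs of items in a list, and no hypothesis class.

### 4.2 Generalization

**Theorem 1.** *Fix any process, any feature map into a finite set, an integer $v\ge1$, and either fairness measure.*

*(a) For every $N\ge1$ and every class $\mathcal F$ of VC dimension at most $v$,*
$$\operatorname{Gap}_N(\mathcal F)\le C\sqrt{\frac{\Lambda_v}{N}}+C\,\frac{v}{NP}\log\log\Big(16+\frac Nv\Big).$$

*(b) There is a map $\psi:\mathcal X\to\mathbb R^v$ such that the class $\mathcal F_\psi$ of functions $f_w(x)=\mathbb 1[\langle w,\psi(x)\rangle>0]$, $w\in\mathbb R^v$, satisfies for every $N\ge1$*
$$\operatorname{Gap}_N(\mathcal F_\psi)\ge\frac1{21}\sqrt{\frac{\Lambda_v}{N}}-C\,\frac{v}{NP}.$$
*If the features determine the protected attribute, the same lower bound holds for the one-sided gap $\mathbb E\sup_{f\in\mathcal F_\psi}\big(\Gamma(f)-\Gamma(f,S)\big)$.*

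*Proof sketch.* Up to a small error, $\hat\Delta-\Delta$ is the average of $N$ copies of $\xi$. For (a), the top $v$ eigendirections contribute $\sqrt{\Lambda_v/N}$, and the others have variance at most $\Lambda_v/v$ each. We chain over doubly exponentially decreasing scales, until the remaining sets are so small that they capture only $O(v)$ independent points. For (b), a minimax argument produces $v$ statistics of a list that correlate strongly with $\xi$. These correlations define $\psi$, and a noisy sum of the statistics over $S$ is a weight vector that overfits. Section A of the supplementary material gives the full proof.

The double logarithm in (a) counts the scales of the chain. The next result shows that all these scales can contribute at once.

**Theorem 2.** *For all integers $v\ge2$ and $N\ge2v$, there are a list length $m$, a process with $P=1/2$, a feature map into a finite set and a class $\mathcal F$ of VC dimension at most $v$ such that, for both fairness measures,*
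$$\sqrt{\frac{\Lambda_v}{N}}\le\frac vN\qquad\text{and}\qquad\operatorname{Gap}_N(\mathcal F)\ge c\,\frac vN\log\log\Big(16+\frac Nv\Big).$$

*Proof sketch.* The features form a tree of finite planes, in which each line leads to a child plane. A list places one group on a random line and spreads the other over the whole plane. Any fixed selection function sees little difference between the groups. A function that follows the observed lines down the tree gains a constant at every level, although such paths have VC dimension at most two. Section B gives the details.

**Discussion.** The class $\mathcal F_\psi$ has VC dimension at most $v$. Hence, as soon as $P\sqrt{N\Lambda_v}\ge Cv\log\log(16+N/v)$,
$$\sup_{\operatorname{VCdim}(\mathcal F)\le v}\operatorname{Gap}_N(\mathcal F)\asymp\sqrt{\Lambda_v/N},$$
with universal constants, and a linear class attains this order. A high-probability bound like that of [1] integrates to a bound in expectation, so part (b) limits such bounds too. The map $\psi$ depends on the process, and a particular class may generalize better than the worst one.

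The equalized odds violation is the average of two violations, with cells defined by $r=1$ and by $r=0$. The proof of (a) applies to each, and so bounds the gap of their average. We do not claim (b) for the average, since the two errors can cancel.

## 5 When do longer lists help?

Theorem 1 reduces the question of [1] to evaluating $\Lambda_v$. Define
$$\Lambda_v^{\mathcal Q}=\Lambda_v\big(\operatorname{Cov}\mathbb E[\zeta\mid q]\big),\qquad \rho=\max_{f\subseteq\mathcal X}\operatorname{Var}\xi(f).$$
The first quantity depends neither on $m$ nor on how the items of a list are coupled. The second is the largest variance of a single, fixed selection function.

**Proposition 1.** *In the setting of Theorem 1:*

*(a) $\Lambda_v^{\mathcal Q}\le\Lambda_v\le 2v/P$.*

*(b) $4\rho\le\Lambda_v\le24\,v\rho$.*

*(c) If the items of a list are pairwise independent given the query, then $\Lambda_v\le2\Lambda_v^{\mathcal Q}+4v/(mP)$. If also $\max_x\gamma_a(x)\le1/(2v)$ for a cell with $p_a=P$, then $\Lambda_v\ge v/(2mP)$.*

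*(d) If the features determine the query and the protected attribute, and each query has probability at most $\min(1/v,P/2)$, then $\Lambda_v\ge v/4$.*

The proof is in Section C. We draw three consequences.

**A necessary and sufficient assumption.** Fix $v$ and consider one process for each list length. By (b), the coefficient of $N^{-1/2}$ in the best VC bound tends to zero with $m$ if and only if $\rho$ does. If $\rho=O(1/m)$, the leading term is $O(\sqrt{v/(Nm)})$, with no logarithmic factor. No independence or mixing within lists is needed.

**Unrestricted rankers.** In [1], selection functions are arbitrary functions of $(q,d)$. Part (d) then applies whenever no query is frequent, and the leading term is at least $c\sqrt{v/N}$ for every $m$ and every way of choosing items. A bound that vanishes with $m$ must therefore also restrict what the ranker can tell about the query.

**The useful list length.** Under both conditions in (c),
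$$\Lambda_v\asymp\Lambda_v^{\mathcal Q}+\frac{v}{mP}.$$
More judgments per query improve the leading term until $m\approx v/(P\Lambda_v^{\mathcal Q})$, and by at most a constant factor afterwards. If the joint law of features and cells depends on the query only through one of $k$ topics, then $\operatorname{Cov}\mathbb E[\zeta\mid q]$ has rank at most $k$, and (a) gives $\Lambda_v^{\mathcal Q}\le2k/P$. If neither the cell masses nor the difference $\gamma_0(\cdot\mid q)-\gamma_1(\cdot\mid q)$ depend on $q$, then $\Lambda_v^{\mathcal Q}=0$. Query effects that cancel between the groups in this way cost nothing in the leading term.

## 6 Conclusion

For per-item selection on a finite feature space, we found the best VC bound on the expected gap in demographic parity and equality of opportunity for each process, up to constants and an additive term. Its leading term is determined by the covariance of a single list, and the additive term of the upper bound is optimal in the worst case. It would be useful to estimate $\Lambda_v$ from data. It also remains open to find its analogue for top-$k$ selection, where the decision on one item depends on the rest of the list.

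---

# Supplementary Material

**Section A** proves Theorem 1. We state the classical tools in A.1, reduce the gap to a sum of independent vectors in A.2, and derive a dual description of $\Lambda_v$ in A.3. The two bounds follow in A.4 and A.5. **Section B** proves Theorem 2, and **Section C** proves Proposition 1.

Throughout, $\xi_1,\dots,\xi_N$ are the influences of the lists in $S$. We write $Z=\sum_i\xi_i$, $K=\operatorname{Cov}\xi$ and $b=2/P$, so that $\|\xi_i\|_1\le b$.

## A Proof of Theorem 1

### A.1 Classical tools

Let $\mathcal F$ have VC dimension at most $v$.

- **Sauer's lemma.** On $s\ge v$ points, $\mathcal F$ has at most $(es/v)^v$ traces.
- **Haussler's bound** [21]. For any probability measure $\mu$ and $0<\delta\le1$, the class is covered by at most $e(v+1)(2e/\delta)^v\le(30/\delta)^v$ balls of radius $\delta$ in the distance $\mu(f\triangle f')$.
- **The VC inequality.** For independent $x_1,\dots,x_n$ with law $\gamma$,
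$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(x_i)-\gamma(f)\big)\Big|^2\le Cvn.\tag{1}$$
The supremum without the square has mean at most $C\sqrt{vn}$ [22, Theorem 8.3.23] and variance at most $n$ by the Efron–Stein inequality [23].
- **Bennett's bound** [23]. If $\mathbb EY=0$, $|Y|\le B$ and $\beta>0$, then $\log\mathbb Ee^{\beta Y}\le e^{\beta B}\,\mathbb EY^2/B^2$.
- **Ky Fan's formula.** Let $\mathcal M_v=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le v\}$. The sum of the $v$ largest eigenvalues of $H\succeq0$ equals $\max_{M\in\mathcal M_v}\operatorname{tr}(MH)$.

### A.2 Linearization

**Lemma 1.** *For every class of VC dimension at most $v$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\hat\Delta(f)-\Delta(f)-\frac{Z(f)}N\Big|\le\frac{C\sqrt v}{NP}.$$

*Proof.* By Definition 2, $Z/N=\sum_a(-1)^a(\hat p_a/p_a)(\hat\gamma_a-\gamma_a)$. Put
$$V_a=|1-\hat p_a/p_a|,\qquad W_a=\sup_{f\in\mathcal F}|\hat\gamma_a(f)-\gamma_a(f)|,\qquad U_a=(\hat p_a/p_a)W_a.$$
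The supremum in the lemma is at most $\sum_aV_aW_a$. Since $W_a\le1$, we have $W_a\le U_a+V_a$.

The fraction of a list that lies in cell $a$ belongs to $[0,1]$ and has mean $p_a$. Its variance is at most $p_a$, so $\mathbb EV_a^2\le1/(Np_a)$.

Now pick one item uniformly from each list. These items are independent with law $\mathbb P$. Let $x_1,\dots,x_n$ be the features of those in cell $a$. Then
$$\frac{\hat p_a}{p_a}\big(\hat\gamma_a(f)-\gamma_a(f)\big)=\frac1{Np_a}\,\mathbb E\Big[\sum_{i\le n}\big(f(x_i)-\gamma_a(f)\big)\,\Big|\,S\Big].$$
Given $n$, the $x_i$ are independent with law $\gamma_a$, and $\mathbb En=Np_a$. Jensen's inequality and (1) give $\mathbb EU_a^2\le Cv/(Np_a)$. The lemma follows by Cauchy–Schwarz. ∎

If $K=0$, then $Z=0$ and $\Lambda_v=0$, and Theorem 1 follows from Lemma 1. For the rest of Section A we assume $K\ne0$.

### A.3 A dual description

Choose an orthonormal basis of the span of the random variables $\xi(x)$ in $L^2$. This gives a centered random vector $y$ with identity covariance, and deterministic vectors $a_x$, such that $\xi(x)=\langle a_x,y\rangle$ and $K_{xx'}=\langle a_x,a_{x'}\rangle$.

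**Lemma 2.** $\displaystyle\sqrt{\Lambda_v}=\max_{M\in\mathcal M_v}\sum_x\sqrt{a_x^\top Ma_x}.$

*Proof.* The matrix in Definition 3 is the Gram matrix of the vectors $a_x/\sqrt{\nu(x)}$. It has the same nonzero eigenvalues as $\sum_xa_xa_x^\top/\nu(x)$. By Ky Fan's formula,
$$\lambda_1^\nu+\dots+\lambda_v^\nu=\max_{M\in\mathcal M_v}\sum_x\frac{a_x^\top Ma_x}{\nu(x)}.\tag{2}$$
The objective is continuous, convex in $\nu$ and linear in $M$. Both domains are convex and $\mathcal M_v$ is compact, so Sion's minimax theorem lets us exchange $\inf_\nu$ and $\max_M$. Finally, $\inf_\nu\sum_xt_x/\nu(x)=(\sum_x\sqrt{t_x})^2$ for $t_x\ge0$. ∎

**Lemma 3.** *There is a centered random vector $\eta\in\mathbb R^v$, which is a function of the list, such that $\operatorname{Cov}\eta\preceq I$ and*
$$\sum_x\big|\mathbb E[\xi(x)\eta]\big|\ge\sqrt{\Lambda_v/6}.$$

*Proof.* Take a maximizer $M$ in Lemma 2 and rotate the basis so that $M=\operatorname{diag}(\mu_j)$. Put the indices with $\mu_j>0$ into bins one at a time, closing a bin once its total weight reaches $1$. Since $\mu_j\le1$ and $\sum_j\mu_j\le v$, there are at most $v$ bins, each of weight at most $2$.

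Let $\epsilon_j$ be independent uniform signs. Define a matrix $B$ with $v$ rows by $B_{kj}=\epsilon_j\sqrt{\mu_j/2}$ if $j$ is in bin $k$, and $B_{kj}=0$ otherwise. Its rows are orthogonal and have norm at most $1$, so $BB^\top\preceq I$.

For a fixed vector $a$, we can write $Ba=\sum_j\epsilon_ju_j$ with deterministic $u_j$ and $\sum_j|u_j|^2=a^\top Ma/2$. Moreover,
$$\mathbb E|Ba|^4=\Big(\sum_j|u_j|^2\Big)^2+2\sum_{j\ne j'}\langle u_j,u_{j'}\rangle^2\le3\big(\mathbb E|Ba|^2\big)^2.$$
Hölder's inequality gives
$$\mathbb E|Ba|\ge\frac{(\mathbb E|Ba|^2)^{3/2}}{(\mathbb E|Ba|^4)^{1/2}}\ge\sqrt{a^\top Ma/6},$$
where the outer inequality is trivial if $a^\top Ma=0$. Hence some choice of signs has $\sum_x|Ba_x|\ge\sqrt{\Lambda_v/6}$. Fix it and set $\eta=By$. Then $\mathbb E[\xi(x)\eta]=Ba_x$. ∎

### A.4 The upper bound

Let $G$ be a centered Gaussian vector with covariance $K$. The first lemma handles the coarsest scale of the chain.

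**Lemma 4.** *For every finite nonempty $T\subset[-1,1]^{\mathcal X}$,*
$$\mathbb E\max_{t\in T}Z(t)\le3\sqrt N\,\mathbb E\max_{t\in T}G(t)+6b\log|T|.$$

*Proof.* Let $\beta=1/(6b)$, and for $z\in\mathbb R^{\mathcal X}$ let $F(z)=\log\sum_{t\in T}e^{z(t)}$. We claim that for every fixed $z$,
$$\mathbb EF(z+\beta\xi)\le\mathbb EF(z+3\beta G).\tag{3}$$
Write $\mathsf A$ for the average over $t\in T$ with weights proportional to $e^{z(t)}$. For a centered random vector $Y$, put $u_Y(t)=Y(t)-\mathsf AY$. Then
$$\mathbb EF(z+Y)-F(z)=\mathbb E\log\mathsf Ae^{u_Y}.$$

For $Y=\beta\xi$ we have $|u_Y|\le1/3$, and $s^2:=\mathbb E\,\mathsf Au_Y^2\le1/36$. Since $e^u\le1+u+u^2$ on this range, the increment is at most $s^2$.

For $Y=3\beta G$, use $e^u\ge1+u+(u_+)^2/2$ and put $V=\frac12\mathsf A\big[((u_Y)_+)^2\big]$. Each $u_Y(t)$ is a centered Gaussian, and $\mathbb E\,\mathsf Au_Y^2=9s^2$. Thus $\mathbb EV=\frac94s^2$ and $\mathbb EV^2\le\frac34(9s^2)^2$. The increment is at least
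$$\mathbb E\log(1+V)\ge\mathbb EV-\tfrac12\mathbb EV^2\ge\tfrac94s^2-\tfrac{243}8s^4\ge s^2.$$
This proves (3).

Replacing the $\xi_i$ one at a time by independent copies of $3G$ gives $\mathbb EF(\beta Z)\le\mathbb EF(3\beta\sqrt NG)$. It remains to use $\max_tz(t)\le F(z)\le\max_tz(t)+\log|T|$. ∎

Fix a class $\mathcal F$ of VC dimension at most $v$ and a strictly positive $\nu$. Write $\lambda_j=\lambda_j^\nu$, $\bar\Lambda=\sum_{j\le v}\lambda_j$ and $\sigma^2=\bar\Lambda/v$. For $g\in\mathbb R^{\mathcal X}$, let $\tilde g_j$ be the coordinates of $(\sqrt{\nu(x)}g(x))_x$ in the corresponding orthonormal eigenbasis, padded with zeros. Then
$$\mathbb E\xi(g)^2=\sum_j\lambda_j\tilde g_j^2,\qquad\sum_j\tilde g_j^2=\nu(g^2),\qquad\lambda_j\le\sigma^2\ \text{ for }j>v.\tag{4}$$
Let $\tau(x)=\mathbb E|\xi(x)|/b$. We make $\tau$ a probability measure by placing the missing mass on an extra point that belongs to no $f$.

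**Lemma 5.** *For $0<\varepsilon\le1/2$, there is a map $\pi:\mathcal F\to\mathcal F$ with at most $\varepsilon^{-15v}$ values such that, for every $f$,*
$$\mathbb E\,\xi(f-\pi f)^2\le\varepsilon^2\sigma^2\qquad\text{and}\qquad\tau(f\triangle\pi f)\le\varepsilon.$$

*Proof.* The vectors $u(f)=(\sqrt{\lambda_j}\tilde f_j)_{j\le v}$ lie in the ellipsoid with squared semi-axes $\lambda_j$. By comparing support functions, its $r/2$-neighborhood lies in the ellipsoid with squared semi-axes $2\lambda_j+r^2/2$. Comparing volumes and applying the AM–GM inequality, an $r$-separated set of such vectors has size at most
$$\prod_{j\le v}(2+8\lambda_j/r^2)^{1/2}\le(2+8\sigma^2/r^2)^{v/2}.$$
With $r=\varepsilon\sigma/4$, this partitions $\mathcal F$ into at most $(12/\varepsilon)^v$ parts, within which $|u(f)-u(f')|\le\varepsilon\sigma/2$.

Apply Haussler's bound to $(\nu+\tau)/2$ with radius $\varepsilon^2/8$. This gives a second partition into at most $(240/\varepsilon^2)^v$ parts, within which $\nu(f\triangle f')$ and $\tau(f\triangle f')$ are at most $\varepsilon^2/2$.

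The common refinement has at most $(2880/\varepsilon^3)^v\le\varepsilon^{-15v}$ parts. Let $\pi$ choose one representative in each. By (4), $\mathbb E\,\xi(f-\pi f)^2\le\varepsilon^2\sigma^2/4+\sigma^2\varepsilon^2/2$. ∎

The next lemma ends the chain.

**Lemma 6.** *Let $0<\varepsilon\le v^2/(200N^2)$, and let $\mathcal R$ consist of the sets $f\triangle f'$, with $f,f'\in\mathcal F$, whose $\tau$-measure is at most $\varepsilon$. Then*
$$\mathbb E\max_{R\in\mathcal R}\sum_{i\le N}\sum_{x\in R}|\xi_i(x)|\le4bv.$$

*Proof.* Given the lists, draw points $z_i$ independently, with $z_i=x$ with probability $|\xi_i(x)|/b$ and $z_i$ equal to the extra point otherwise. Unconditionally, they are independent with law $\tau$. Let $W=\max_R\#\{i:z_i\in R\}$. By Jensen's inequality, it suffices to prove $\mathbb EW\le4v$.

Fix an integer $k\ge4v$. Let $\theta$ be the probability that $k$ independent points with law $\tau$ lie in a common $R\in\mathcal R$. Draw $s=k+\lfloor k/(2\varepsilon)\rfloor$ independent points, so that $k/s\le2\varepsilon$. Let $E$ be the event that some $R\in\mathcal R$ contains the first $k$ points and at most $2k$ points in total. A set chosen from the first $k$ points contains at most $k/2$ of the others in expectation. Markov's inequality therefore gives $\Pr(E)\ge\theta/2$.

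On the other hand, $\mathcal R$ has at most $(es/v)^{2v}\le(4es/k)^{k/2}$ traces on the $s$ points, because $x\mapsto(es/x)^x$ increases on $(0,s]$. After a uniformly random reordering, a given trace of size at most $2k$ contains the first $k$ points with probability at most $(2k/s)^k$. By exchangeability,
$$\theta\le2(4es/k)^{k/2}(2k/s)^k\le2(32e\varepsilon)^{k/2}.$$
A union bound over sets of $k$ indices yields
$$\Pr(W\ge k)\le(eN/k)^k\,\theta\le2\big(2e^3\varepsilon N^2/v^2\big)^{k/2}\le2^{1-k}.$$
Hence $\mathbb EW\le4v-1+\sum_{k\ge4v}2^{1-k}\le4v$. ∎

*Proof of Theorem 1(a).* Let $\varepsilon_l=2^{-2^l}$, and let $L\ge0$ be the first index with $\varepsilon_L\le v^2/(200N^2)$. Then $L\le C\log\log(16+N/v)$. Let $\pi_l$ be the map of Lemma 5 at scale $\varepsilon_l$, and decompose
$$Z(f)=Z(\pi_0f)+\sum_{l<L}Z(\pi_{l+1}f-\pi_lf)+Z(f-\pi_Lf).$$

*The first term.* We may write $G(f)=\sum_j\sqrt{\lambda_j}\tilde f_jg_j$ with independent standard Gaussians $g_j$. The part with $j\le v$ has absolute value at most $(\sum_{j\le v}\lambda_jg_j^2)^{1/2}$, uniformly in $f$. By (4), the rest is Gaussian with variance at most $\sigma^2$. The set $T=\{\pm\pi_0f:f\in\mathcal F\}$ has at most $2^{16v}$ elements, so
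$$\mathbb E\max_{t\in T}G(t)\le\sqrt{\bar\Lambda}+\sigma\sqrt{2\log|T|}\le C\sqrt{\bar\Lambda}.$$
Lemma 4 gives $\mathbb E\sup_f|Z(\pi_0f)|\le C\sqrt{N\bar\Lambda}+Cbv$.

*The middle terms.* There are at most $\varepsilon_l^{-46v}$ vectors $t=\pm(\pi_{l+1}f-\pi_lf)$. Each satisfies $|\xi(t)|\le b$ and $\mathbb E\xi(t)^2\le4\varepsilon_l^2\sigma^2$. Set
$$B_l=b+\frac{\sqrt{N\bar\Lambda\varepsilon_l}}v,\qquad\beta_l=\frac{\log(1/\varepsilon_l)}{B_l}.$$
Bennett's bound gives $\log\mathbb Ee^{\beta_lZ(t)}\le4N\varepsilon_l\sigma^2/B_l^2\le4v$. Therefore
$$\mathbb E\max_tZ(t)\le\frac{46v\log(1/\varepsilon_l)+4v}{\beta_l}\le52\Big(bv+\sqrt{N\bar\Lambda\varepsilon_l}\Big).$$
Since $\sum_l\sqrt{\varepsilon_l}<2$, these terms total at most $52bvL+104\sqrt{N\bar\Lambda}$.

*The last term.* Lemma 6 gives $\mathbb E\sup_f|Z(f-\pi_Lf)|\le4bv$.

Adding the three bounds and taking the infimum over $\nu$, we obtain
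$$\mathbb E\sup_{f\in\mathcal F}|Z(f)|\le C\sqrt{N\Lambda_v}+Cbv\log\log(16+N/v).$$
Finally, $|\Gamma(f)-\Gamma(f,S)|\le|\hat\Delta(f)-\Delta(f)|$, and Lemma 1 completes the proof. ∎

### A.5 The lower bound

*Proof of Theorem 1(b).* Take $\eta$ from Lemma 3. Partition $\mathcal X$ into a set $\mathcal X_+$ on which $\Delta(x)\ge0$ and a set $\mathcal X_-$ on which $\Delta(x)\le0$. If the features determine the attribute, we take the features of groups $0$ and $1$, respectively. One of the two sets carries at least half of the sum in Lemma 3. Define $\psi(x)=\mathbb E[\xi(x)\eta]$ on that set and $\psi(x)=0$ elsewhere. Then
$$\sum_x|\psi(x)|\ge\sqrt{\Lambda_v/24}.$$

Let $\eta_i$ be the value of $\eta$ on list $i$, let $g$ be an independent standard Gaussian vector in $\mathbb R^v$, and put
$$w=\sum_{i\le N}\eta_i+\sqrt N\,g.$$
Fix $x$ with $\psi(x)\ne0$ and let $t_i=\langle\eta_i,\psi(x)\rangle/|\psi(x)|$. Then
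$$\mathbb Et_i=0,\qquad\mathbb Et_i^2\le1,\qquad\mathbb E[\xi_i(x)t_i]=|\psi(x)|.$$
Let $\Phi$ be the standard normal distribution function. Given the first list, $f_w(x)$ has mean $h(t_1)$, where
$$h(t)=\mathbb E\,\Phi\Big(\frac{t+t_2+\dots+t_N}{\sqrt N}\Big).$$
Put $\kappa=(2\pi e)^{-1/2}$. Jensen's inequality for the exponential gives $h'(0)\ge\kappa/\sqrt N$. Also $|h''|\le\kappa/N$, since $\max|\Phi''|=\kappa$. Using the symmetry among lists, Taylor's formula, $\mathbb E\xi_1(x)=0$ and $t_1^2\le|\eta_1|^2$, we get
$$\mathbb E[Z(x)f_w(x)]=N\,\mathbb E[\xi_1(x)h(t_1)]\ge\kappa\sqrt N\,|\psi(x)|-\frac\kappa2\,\mathbb E\big[|\xi_1(x)|\,|\eta_1|^2\big].$$
We sum over these $x$, noting that $f_w$ vanishes elsewhere. Since $\|\xi_1\|_1\le b$, $\mathbb E|\eta_1|^2\le v$ and $\kappa/\sqrt{24}\ge1/21$,
$$\mathbb EZ(f_w)\ge\frac1{21}\sqrt{N\Lambda_v}-bv.\tag{5}$$
Almost surely, $f_w+f_{-w}$ is the indicator of the fixed set $\{\psi\ne0\}$. Hence $\mathbb EZ(f_{-w})=-\mathbb EZ(f_w)$. Together with (5) and Lemma 1, this shows that for both signs $\epsilon=\pm1$,
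$$\mathbb E\sup_{f\in\mathcal F_\psi}\epsilon\big(\hat\Delta(f)-\Delta(f)\big)\ge\frac1{21}\sqrt{\frac{\Lambda_v}N}-\frac{Cv}{NP}.\tag{6}$$

Let $\epsilon_0$ be the sign of the set $\mathcal X_\pm$ chosen above. Every $f\in\mathcal F_\psi$ is contained in this set, so $\Gamma(f)=\epsilon_0\Delta(f)$, while $\Gamma(f,S)\ge\epsilon_0\hat\Delta(f)$. Inequality (6) with $\epsilon=\epsilon_0$ gives the bound on $\operatorname{Gap}_N(\mathcal F_\psi)$.

If the features determine the attribute, every $f\in\mathcal F_\psi$ selects items of one group only, so $\Gamma(f,S)=\epsilon_0\hat\Delta(f)$. Inequality (6) with $\epsilon=-\epsilon_0$ then gives the one-sided bound. ∎

## B Proof of Theorem 2

Let $s_l=2^{4^l}$ and $k=\lfloor v/2\rfloor$. Let $L\ge1$ be the largest integer with $s_{L-1}\le N/v$. Since $s_L>N/v$, we have $L\ge c\log\log(16+N/v)$.

**Features.** We build a tree with levels $0,\dots,L-1$. Each node at level $l$ has its own copy of the plane $\mathbb F_{s_l}^2$. A *line* is one of the $s_l^2$ sets $\{(t,\alpha+\beta t):t\in\mathbb F_{s_l}\}$. For $l<L-1$, the node has one child for each line of its plane. Level $l$ therefore has $n_l=\prod_{j<l}s_j^2=2^{2(4^l-1)/3}$ nodes, and
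$$\sum_l\frac{n_l}{s_l}=\sum_l2^{-(4^l+2)/3}\le1.\tag{7}$$
In particular, the tree has at most $s_{L-1}\le N/v$ nodes. Take $k$ disjoint copies of the tree. The set $\mathcal X$ consists of the points of all their planes and one further point $*$.

**The process.** Let $m=2s_{L-1}^2$. Every list contains $m/2$ items of each group, in uniformly random order, and all items are relevant. Thus $P=1/2$ and the two fairness measures coincide.

To draw a query, choose each node with probability $1/N$, and then choose a uniform line $\ell$ in its plane $H$. The features of the group-$0$ items cover $\ell$ evenly, and those of the group-$1$ items cover $H$ evenly. These queries have total probability at most $k/v\le1/2$. The remaining probability goes to a default query whose items all have feature $*$.

Write $U_\ell$ and $U_H$ for the uniform distributions on $\ell$ and $H$. Averaging $U_\ell$ over the lines gives $U_H$, so $\gamma_0=\gamma_1$. Consequently,
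$$\xi=U_\ell-U_H,\qquad\Gamma(f)=0,\qquad\Gamma(f,S)=|Z(f)|/N,$$
with $\xi=0$ for the default query.

**The effective dimension.** For uniform $\alpha,\beta$, the values $\alpha+\beta t$ are uniform and pairwise independent. At level $l$ this gives $\operatorname{Var}U_\ell(g)\le U_H(g^2)/s_l$ for every $g$. Summing over all planes $H$, with levels $l(H)$,
$$\mathbb E\xi(g)^2\le\frac1N\sum_H\frac{U_H(g^2)}{s_{l(H)}}.$$
By (7), the measure $\sum_HU_H/s_{l(H)}$ has total mass at most $k<v$. It is therefore dominated by $v\nu$ for some strictly positive probability vector $\nu$. For this $\nu$ we have $\lambda_1^\nu\le v/N$, and hence $\Lambda_v\le v^2/N$.

**The class.** In one tree, a *path set* is formed by choosing a line at the root, then a line at the corresponding child, and so on to level $L-1$, and taking the union of these lines.

Path sets do not shatter three points. Indeed, take three points in a common path set, and consider two deepest ones among them. If these lie at the same level, they determine their node and their line, and so all earlier lines as well. Otherwise, the deepest point determines its node, and so the lines at all earlier levels. In both cases, every path set that contains these two points contains the third.

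Let $\mathcal F$ consist of all unions of one path set from each tree. The trees are disjoint, so its VC dimension is at most $2k\le v$.

**The gap.** Given $S$, construct $f\in\mathcal F$ by descending each tree. At the current node, choose the line of the first training list drawn at that node, or a fixed line if there is no such list. Only lists drawn at visited nodes contribute to $Z(f)$.

Fix a tree and a level $l$. Condition on the indices and values of all lists drawn at levels below $l$. This determines the node visited at level $l$. Let $N'$ be the number of remaining lists. They include all default lists, so $\mathbb EN'\ge N/2$. Each of them independently falls at the visited node with conditional probability at least $1/N$. By concavity, at least one does with conditional probability at least
$$1-(1-1/N)^{N'}\ge(1-1/e)\,N'/N.$$
The first such list contributes $1-1/s_l\ge1/2$ to $Z(f)$. Later lists at the same node have independent uniform lines, so their contributions have mean zero. Each tree and level thus contributes at least $(1-1/e)/4\ge1/7$ in expectation. Since $k\ge v/3$,
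$$\operatorname{Gap}_N(\mathcal F)\ge\frac{kL}{7N}\ge c\,\frac vN\log\log\Big(16+\frac Nv\Big).\qquad∎$$

## C Proof of Proposition 1

We use five properties of $\Lambda_v(\cdot)$.

1. It is homogeneous and monotone in the positive semidefinite order, and $\Lambda_1(K)\le\Lambda_v(K)\le v\Lambda_1(K)$. These follow from Definition 3.
2. If $g^\top Kg\le\theta\,\nu(g^2)$ for all $g$ and some probability vector $\nu$, then $\Lambda_v(K)\le\theta v$. If $\nu$ has zeros, mix it with a vanishing amount of the uniform distribution.
3. $\Lambda_v(K_1+K_2)\le2\Lambda_v(K_1)+2\Lambda_v(K_2)$. To see this, average two reference distributions $\nu_1,\nu_2$. The sum of the top $v$ eigenvalues is subadditive, and by (2) it at most doubles when $\nu_i$ is replaced by a vector that dominates $\nu_i/2$.
4. Merging feature values, which adds the corresponding coordinates of $\xi$, does not increase $\Lambda_v$. This is the triangle inequality in Lemma 2.
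5. If $w_x\in[0,1]$ and $\sum_xw_x\le v$, then $\Lambda_v(K)\ge\big(\sum_x\sqrt{w_xK_{xx}}\big)^2$. This follows from Ky Fan's formula with $M=\operatorname{diag}(w)$ and Cauchy–Schwarz.

Let $K_\zeta=\operatorname{Cov}\zeta$ and $K_{\mathcal Q}=\operatorname{Cov}\mathbb E[\zeta\mid q]$.

*(a)* The vector $\xi$ is an average of copies of $\zeta$, and $\mathbb E[\xi\mid q]=\mathbb E[\zeta\mid q]$. Jensen's inequality gives $K_{\mathcal Q}\preceq K\preceq K_\zeta$. Moreover,
$$g^\top K_\zeta g=\sum_a\frac{\operatorname{Var}_{\gamma_a}(g)}{p_a}\le\frac2P\cdot\frac{\gamma_0(g^2)+\gamma_1(g^2)}2.$$
Property 2 gives $\Lambda_v(K_\zeta)\le2v/P$, and property 1 gives the claim.

*(b)* For $g=2f-1$ we have $\xi(g)=2\xi(f)$ and $\nu(g^2)=1$ for every $\nu$. Thus $\Lambda_1\ge4\rho$. Conversely, apply Lemma 3 with $v=1$ and let $g(x)\in\{\pm1\}$ be the sign of $\mathbb E[\xi(x)\eta]$. Then
$$\sqrt{\Lambda_1/6}\le\mathbb E[\xi(g)\eta]\le2\sqrt\rho.$$
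Property 1 extends both bounds to $\Lambda_v$.

*(c)* Pairwise conditional independence gives $K=K_\zeta/m+(1-1/m)K_{\mathcal Q}$. The upper bound follows from properties 1 and 3 and the bound on $\Lambda_v(K_\zeta)$. Under the additional condition,
$$K_{xx}\ge\frac{\gamma_a(x)(1-\gamma_a(x))}{mP}\ge\frac{\gamma_a(x)}{2mP}.$$
Property 5 with $w_x=v\gamma_a(x)$ gives the lower bound.

*(d)* By property 4, we may assume that the features are the pairs $(q,A(d))$. Let $Q$ be the query of a list, and let $Y$ be the fraction of its items in cell $0$, divided by $p_0$. For a query $q$ of positive probability and $x=(q,0)$,
$$\xi(x)=Y\big(\mathbb 1[Q=q]-\gamma_0(x)\big),\qquad\mathbb E\big[Y\,\mathbb 1[Q=q]\big]=\gamma_0(x)\le\frac{\mathbb P(q)}P\le\frac12.$$
By Cauchy–Schwarz,
$$K_{xx}\ge\frac14\,\mathbb E\big[Y^2\,\mathbb 1[Q=q]\big]\ge\frac{\gamma_0(x)^2}{4\,\mathbb P(q)}.$$
Apply property 5 with $w_{(q,0)}=v\,\mathbb P(q)$ and $w_{(q,1)}=0$. This gives $\Lambda_v\ge\frac v4\big(\sum_x\gamma_0(x)\big)^2=v/4$. ∎
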